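# How Delay Grows with File Size in Coded Data Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a coded data cluster, a file of $k$ chunks is stored as $k+r$ blocks on randomly chosen servers, and any $k$ blocks can serve a request. Shah, Bouillard and Baccelli bounded the mean delay by $O(\log k)$ for a class of file-size laws. They saw several growth rates in simulation and asked what decides between them. We study this question for Poisson requests, equal chunk sizes and load bounded away from one.

When no server holds two blocks of a file, we give an explicit functional of the traffic that bounds the mean delay of batch sampling from above, and that of every stationary non-anticipative policy from below. The two bounds differ by an arbitrarily small change of server speed and a constant factor. They are uniform in the number $m$ of servers, the file-size law and the code.

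Sharp laws follow. With a fixed size law of power-tail index $\beta>1$ and $r\ge1$ spare blocks per file, the delay is $\log\log k/\log\min(\beta,r+1)+O(1)$. Heavier tails produce every power of $\log k$ between zero and one. With Binomial$(m,p)$ sizes and fixed $r$, the delay has order $\log k$, $\sqrt{\log k}$ or $1$ as $p$ is below, at or above the load. We also treat files larger than the cluster, and exponential chunk sizes.

## I. Introduction

A request for a striped file finishes when its slowest block is delivered. Larger files meet more servers, and so meet longer queues. Erasure coding works against this effect, since a request with $r$ spare blocks can skip the $r$ most loaded servers that hold the file. This rule is called batch sampling, $\mathcal{BS}$.

Shah, Bouillard and Baccelli [1] formulated a finite-server model of this system. They showed that $\mathcal{BS}$ does at least as well as random delivery. For size laws with an association property, they deduced a logarithmic upper bound on its delay. That bound does not depend on the code. Their experiments showed sub-logarithmic growth in some settings and logarithmic growth in others, and they left open the problem of classifying the possible behaviours.

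We show that the answer is governed by one random variable: the fraction of a given set of servers that a typical request *cannot avoid*.

**Contributions.** Our main result, Theorem 1, turns this variable into upper and lower delay bounds for any finite cluster in which each file has at most one block per server. The lower bounds apply to every stationary non-anticipative policy. The two sides use server speeds $1-\delta$ and $1+\delta$, and an example shows that one cannot take $\delta=0$. When files occupy at most $m^{1-a}$ servers, Theorem 2 determines the delay up to a constant factor with no change of speed.

The table lists the laws we obtain for $\mathcal{BS}$ as $k\to\infty$, with the load $\rho<1$ and $r$ fixed (Theorems 3 and 4). They hold uniformly in $m\ge k+r$. Here $\kappa$ is the size of a typical request. In the first four rows its law is fixed, has finite mean, and is conditioned to fit in the cluster.

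| Traffic | Mean delay for $k$ chunks |
|---|---|
| $r\ge1$ for all files, $E\kappa^{r+1}<\infty$ | $\log\log k/\log(r+1)+O(1)$ |
| $r\ge1$ for all files, $P(\kappa>x)\asymp x^{-\beta}$, $1<\beta\le r+1$ | $\log\log k/\log\beta+O(1)$ |
| $r\ge1$ for all files, $P(\kappa>x)\asymp x^{-1}e^{-(\log x)^b}$, $0<b<1$ | $\sim(\log k)^{1-b}/(1-b)$ |
| uncoded files carry load $\rho_u>0$ | $\sim\log k/\theta^*$, with $\rho_u(e^{\theta^*}-1)=\theta^*$ |
| Binomial$(m,p)$, $p<\rho$ | $\sim\log k/\theta_p$, with $\rho\log(1-p+pe^{\theta_p})=p\theta_p$ |
| Binomial$(m,p)$, $p=\rho$ | $\Theta(\sqrt{\log k})$ |
| Binomial$(m,p)$, $p>\rho$ | $\Theta(1)$ |

Each entry is also a lower bound for every stationary non-anticipative policy. In the first two rows, $\mathcal{BS}$ is therefore optimal up to an additive constant. Theorem 5 extends the bounds for $\mathcal{BS}$ to the linear regime. Theorem 6 shows that exponential chunk sizes change the first three rows to $(1+o(1))\log k$.

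**Related Work.** For random delivery, Wang et al. [2] proved an independence upper bound and showed that it is asymptotically exact for $k=o(m^{1/4})$. Load-aware delivery has mostly been analysed through mean-field limits [3]–[6]. Shneer and Stolyar [7] justified such a limit for finitely many job classes of fixed size. Weng and Wang [8] allow a common batch size that grows with $m$, and ask when queueing is negligible next to exponential service times. None of these works gives matching growth rates in $k$ for general mixtures of sizes.

Some rows of the table have known analogues. The law $\log\log m/\log d$ is due to Azar et al. [9] for balls and bins, and to Luczak and McDiarmid [10] for the supermarket model. Park [11] found the term $\log\log m/\log(r+1)$ when $m$ balls are placed in batches of a single size. Peres, Talwar and Wieder [12] showed that a positive fraction of balls with no choice produces a logarithmic gap. Bramson, Lu and Prabhakar [13] showed, in the mean-field limit, that heavy-tailed service times alter doubly exponential decay.

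Our upper bounds use exponential potentials, as in [12], arranged in layers, as in [9], [14]. We join the layers by rate conservation [15], so no concentration estimate is needed. The lower bounds apply rate conservation and Jensen's inequality to a weighted sum of order statistics.

**Organization.** Section II describes the model and Section III proves the general bounds. Section IV derives the scaling laws, Section V treats random chunk sizes, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

We use the model of [1], with time scaled so that one block takes one unit to serve. There are $m$ FCFS servers. Requests arrive as a Poisson process of rate $\lambda$ and carry i.i.d. marks $(\kappa,R)\in\mathbb Z_+^2$, the numbers of chunks and of spare blocks. In [1], $R$ is a function of $\kappa$; we allow any joint law. The load is $\rho=\lambda E\kappa/m$.

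**Assumption 1.** $\kappa+R\le m$ almost surely, and $\rho\le\bar\rho<1$.

The first condition is removed in Section IV-C.

The *holders* of a request form an independent uniform set of $\kappa+R$ servers. A delivery policy selects $\kappa$ of them. The routing vector $s\in\{0,1\}^m$ is the indicator of the selected set, and $s(B)=\sum_{l\in B}s^l$. The workload vector $W$ jumps by $s$ at an arrival. Between arrivals its positive coordinates decrease at unit rate.

We rank the servers by decreasing workload and write $Q_1\ge\dots\ge Q_m$ for the sorted workloads. Policy $\mathcal{BS}$ skips the $R$ most loaded holders. Under Assumption 1 it coincides with the water-filling policy of [1].

A policy is *admissible* if it does not use future arrivals and has a stationary regime with finite workloads. It may use the entire past and extra randomness. Policy $\mathcal{BS}$ is admissible (Appendix C). All expectations refer to the stationary regime.

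Consider a tagged request with $k\ge1$ chunks and $r$ spare blocks, where $k+r\le m$. Let $J$ be the rank of its $(r+1)$-th most loaded holder. Then $J$ is independent of the workloads. The delay of the request is at least
$$D=1+Q_J,$$
with equality under $\mathcal{BS}$. We write $D^{\mathcal P}$ to indicate the policy. The tagged request will enter our bounds through
$$L=\log\frac{k+r}{r+1}\in[0,\log m].$$

It is convenient to index ranks logarithmically. For a *depth* $z\ge0$, put
$$j(z)=\lceil me^{-z}\rceil,\qquad q(z)=EQ_{j(z)}.$$
The function $q$ is nondecreasing. For $z\le\log m$ we have $me^{-z}\le j(z)\le2me^{-z}$.

## III. Delay Bounds for General Traffic

Fix $\delta\in(0,1-\bar\rho)$ and set $\theta_0=\log((1-\delta)/\bar\rho)$. In this section, $c$ and $C$ are positive constants that depend only on $\bar\rho$ and $\delta$ unless stated otherwise.

### A. Forced fractions and decay exponents

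**Definition 1.** Let $H_j$ be the number of holders of a typical request in a fixed set of $j$ servers. The *forced fraction* is $X_j=(H_j-R)^+/j$. For $\theta\ge0$ define
$$\gamma_j=\lambda EX_j,\qquad \Lambda_j(\theta)=\lambda E\log\bigl(1+(e^\theta-1)X_j\bigr).$$
Write $\gamma(z)=\gamma_{j(z)}$ and $\Lambda(z,\theta)=\Lambda_{j(z)}(\theta)$. The *decay exponent* at depth $z$ and speed $v$ is
$$\theta_v(z)=\sup\{\theta\ge0:\Lambda(z,\theta)\le v\theta\}\in[0,\infty].$$

To interpret this, suppose that the number of servers above a level falls by a factor $e^\theta$ per unit of workload. An arrival that uses a fraction $X$ of the servers near that level multiplies this number by $1+(e^\theta-1)X$. Service at speed $v$ divides it by $e^{v\theta}$ per unit time. The exponent $\theta_v$ balances the logarithms of the two effects. A mean-field calculation would move the expectation inside the logarithm, which gives a different answer for wide files.

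**Lemma 1.**

(i) Under any admissible policy, let $B$ be a set of at least $j$ servers chosen before an arrival. Then, conditionally on the past,
$$\lambda E\log\bigl(1+(e^\theta-1)s(B)/|B|\bigr)\ge\Lambda_j(\theta).$$

(ii) Under $\mathcal{BS}$, let $s_l$ indicate that the server of rank $l$ is used. If $\omega_1\ge\dots\ge\omega_j\ge0$ sum to one, then
$$\lambda E\sum_{l\le j}\omega_ls_l\le\gamma_j,\qquad \lambda E\log\Bigl(1+(e^\theta-1)\sum_{l\le j}\omega_ls_l\Bigr)\le\Lambda_j(\theta).$$

(iii) $\Lambda_j$ is convex and nondecreasing, with $\Lambda_j(0)=0$. Both $\Lambda_j(\theta)$ and $\gamma_j$ are nondecreasing in $j$. Moreover $\gamma_j\le\rho$ and $\Lambda_j(\theta)\le\gamma_j(e^\theta-1)$.

The proof is in Appendix A. By (iii), $\theta_v(z)$ is a nondecreasing, right-continuous function of $z$. Since $e^\theta-1\le\theta e^\theta$, it is at least $\theta_0$ whenever $v\ge1-\delta$.

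**Definition 2.** For a nondecreasing $f:[0,\infty)\to[\theta_0,\infty]$, set $z_0=0$ and $z_{n+1}=z_n+f(z_n)$. Define
$$N[f](z)=\min\{n:z_n>z\},\qquad I_v(z)=\int_0^z\frac{dy}{\theta_v(y)}.$$

### B. Gaps between order statistics

The next three lemmas are proved in Appendices B–D. The first reduces delays to order statistics.

**Lemma 2.** Let $f$ be nondecreasing, with $f(z')-f(z)\le K(1+z'-z)$ for $z\le z'$. If $q\le f$ on $[0,\log m]$, then $ED\le f(L)+2K+1$. If $q\ge f$ on $[0,L]$, then $ED\ge f(L)-2K$.

The other two bound the workload gained between two depths. Each has one inequality for long steps and one for steps of a single chunk.

**Lemma 3.** Under $\mathcal{BS}$ there is a nondecreasing function $U\ge q$, with $U(0)\le C$, such that for $0\le z\le z'$,
$$U(z')\le U(z)+\frac{z'-z}{\theta_{1-\delta}(z)}+C, \tag{1}$$
$$U(z')\le U(z)+1+C\gamma(z)e^{z'-z}. \tag{2}$$

**Lemma 4.** Under every admissible policy, for $0\le z\le z'\le\log m$,
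$$q(z')\ge q(z)+\frac{z'-z}{(1+\delta)\theta_{1+\delta}(z')}-C. \tag{3}$$
If $\theta>0$ and $z+\theta+2\le\log m$, then
$$q(z+\theta+2)\ge q(z)+1-\frac{\theta+1}{\Lambda(z+1,\theta)}. \tag{4}$$

Inequality (4) is void when its denominator vanishes.

### C. Main bounds

**Theorem 1.** Under Assumption 1, for every tagged request and every admissible policy $\mathcal P$,
$$ED^{\mathcal P}\ge c\,N[\theta_{1+\delta}](L),\qquad ED^{\mathcal{BS}}\le C\,N[\theta_{1-\delta}](L). \tag{5}$$
Moreover,
$$\begin{aligned}ED^{\mathcal P}&\ge(1+\delta)^{-2}I_{1+\delta}(L)-C\log(2+L),\\ ED^{\mathcal{BS}}&\le(1+\delta)I_{1-\delta}(L)+C\log(2+L).\end{aligned} \tag{6}$$
The constants depend only on $\bar\rho$ and $\delta$.

*Proof.* Both $N[f]$ and $I_v$ satisfy the increment condition of Lemma 2, with $K=1+1/\theta_0$. It is therefore enough to bound $q$.

For the upper bound in (5), apply (1) along the sequence of Definition 2, cutting the last step at $z$. Each step costs at most $1+C$.

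For the lower bound, suppose that $f$ is as in Definition 2 and that, for some integer $K\ge1$ and some $c_0>0$,
$$q\bigl(z+K(1+f(z+1))\bigr)\ge q(z)+c_0 \tag{7}$$
whenever the argument on the left is at most $\log m$. Starting from $z_n$, the first $\lceil K/\theta_0\rceil$ steps cover a distance of at least $K$. Each of the next $K$ steps has length at least $f(z_n+1)$. With $\ell=\lceil K/\theta_0\rceil+K$, it follows that
$$q(z)\ge c_0\lfloor(N[f](z)-1)/\ell\rfloor\qquad(z\le\log m).$$
Lemma 2 and $ED\ge1$ then give $ED\ge c\,N[f](L)$, where $c$ depends on $c_0$, $K$ and $\theta_0$.

To check (7) for $f=\theta_{1+\delta}$, take $\theta=f(z+1)+2/\delta$ in (4). Then $\Lambda(z+1,\theta)\ge(1+\delta)\theta$ and $\theta+1\le(1+\delta/2)\theta$. So (7) holds with $c_0=\delta/4$ and $K=\lceil2+2/\delta\rceil$.

For (6), let $v=1\pm\delta$. Set aside the part of $[0,z]$ on which $\theta_v>1+z$. Cut the rest into the intervals on which $\theta_v/\theta_0$ lies in $[(1+\delta)^n,(1+\delta)^{n+1})$, for $n\ge0$. There are at most $C\log(2+z)$ of them.

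On each such interval, (1) bounds the increase of $U$ by $(1+\delta)\int1/\theta_{1-\delta}+C$. Likewise, (3) bounds the increase of $q$ from below by $(1+\delta)^{-2}\int1/\theta_{1+\delta}-C$, on letting $z'$ increase to the right endpoint. The part set aside contributes at most $1$ to $I_v$ and, for $v=1-\delta$, at most $1+C$ to $U$. Summing proves (6). ∎

For files that are narrow compared with the cluster, the mean forced fraction is enough.

**Theorem 2.** Suppose Assumption 1 holds and $\kappa+R\le m^{1-a}$ almost surely, where $0<a\le1$. Starting from $u=1$, let $N^*$ be the number of iterations of
$$u\mapsto u\,\gamma_{\lceil um\rceil}$$
needed to fall below $(r+1)/(k+r)$. Then $ED^{\mathcal{BS}}\le CN^*$, and $ED^{\mathcal P}\ge cN^*$ for every admissible $\mathcal P$. The constants depend only on $\bar\rho$ and $a$.

*Proof.* Take $\delta=(1-\bar\rho)/2$ and $f=\log(1/\gamma)$, so that $N^*=N[f](L)$. The upper bound follows from (2) and Lemma 2.

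For the lower bound, condition on the marks and put $Y=(H_j-R)^+$. Let $H'$ be the number of other holders among the $j$ servers, given that the first of them is a holder. Then $H'$ is stochastically smaller than $H_j$, as one sees by conditioning $H_j$ on the status of that first server. Hence
$$EY(Y-1)\le E\bigl[H_j(H_j-1-R)^+\bigr]=EH_j\cdot E(H'-R)^+\le jm^{-a}EY.$$
Removing the conditioning gives $EX_j^2\le(1/j+m^{-a})EX_j\le2j^{-a}EX_j$. Since $\log(1+y)\ge y-y^2/2$,
$$\Lambda_j(\theta)\ge\tfrac12\gamma_j(e^\theta-1)\qquad\text{if }e^\theta\le j^a/2.$$

Let $K=\lceil7/a\rceil$, $F=f(z+1)$ and $\theta=2F+4$. If $z+K(1+F)\le\log m$, then $a\log j(z+1)\ge7(1+F)-1\ge\theta+1$. Therefore
$$\Lambda(z+1,\theta)\ge\tfrac12(e^{F+4}-1)\ge2(\theta+1).$$
Now (4) gives (7) with $c_0=1/2$. ∎

## IV. Scaling Laws

In Theorems 3, 4 and 6, the load $\rho\in(0,1)$ is fixed and limits are taken as $L\to\infty$. They are uniform in $m\ge k+r$ and in the policy. Constants may now depend on the fixed traffic parameters.

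### A. Impact of file sizes and coding

Fix a law for $(\kappa,R)$ with $\kappa\ge1$ and $E\kappa<\infty$. In a cluster of size $m$, use this law conditioned on $\kappa+R\le m$. Moments and tails of $\kappa$ below refer to the unconditioned law. Let
$$\rho_u=\rho\,E[\kappa;R=0]/E\kappa$$
be the load of uncoded requests.

**Theorem 3.** The following hold under $\mathcal{BS}$.

(a) If $\rho_u>0$, then $ED\sim L/\theta^*$, where $\theta^*>0$ solves $\rho_u(e^\theta-1)=\theta$. If $\rho_u=0$, then $ED=o(L)$.

(b) Let $R\equiv r_0\ge1$. Suppose either that $E\kappa^{r_0+1}<\infty$, and put $d=r_0+1$, or that $P(\kappa>x)\asymp x^{-\beta}$ with $1<\beta\le r_0+1$, and put $d=\beta$. Then
$$ED=\frac{\log L}{\log d}+O(1).$$

(c) Let $R\equiv r_0\ge1$ and $P(\kappa>x)=x^{-1}\exp\{-(1+o(1))(\log x)^b\}$, where $0<b<1$. Then $ED\sim L^{1-b}/(1-b)$.

The lower bounds contained in these statements hold for every admissible policy.

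*Proof.* Since $L\le\log m$, we have $m\to\infty$ and $\lambda/m\to\rho/E\kappa$. Write $u=j/m$.

Given the marks, $EX_j\le\kappa/m$, because random delivery uses that fraction of any fixed set on average. Also $(H_j-R)^+\le\binom{H_j}{R+1}$, whose conditional mean is at most $\binom{\kappa+R}{R+1}u^{R+1}\le(\kappa u)^{R+1}$. Thus
$$\gamma_j\le(1+o(1))\frac{\rho}{E\kappa}E\bigl[\kappa\min(1,\kappa u)^R\bigr]. \tag{8}$$

*(a)* By (8) and dominated convergence, $\limsup\gamma_j\le\rho_u$ as $u\to0$. In the other direction, keep only the requests with $R=0$ and $\kappa\le K$. For these, $X_j\le K/j$ and the conditional mean of $X_j$ is $\kappa/m$. Letting $j\to\infty$ and then $K\to\infty$ gives $\liminf\Lambda_j(\theta)\ge\rho_u(e^\theta-1)$.

Hence $\Lambda(z,\theta)\to\rho_u(e^\theta-1)$, uniformly for $\sqrt L\le z\le L-\sqrt L$. For $v>\rho$, it follows that $I_v(L)/L$ tends to the reciprocal of the positive root of $\rho_u(e^\theta-1)=v\theta$, or to zero if $\rho_u=0$. Apply (6) and let $\delta\to0$.

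For the other two parts we need lower bounds on $\Lambda$. Since $X_j\ge1/j$ when $H_j>r_0$,
$$\Lambda_j(\theta)\ge c\,u^{-1}P(H_j>r_0)(e^\theta-1)\qquad\text{if }e^\theta\le j. \tag{9}$$
The condition $z+\theta+2\le\log m$ in (4) ensures that $e^\theta\le j(z+1)$. For $j\ge2r_0$ and $K=8(r_0+1)$,
$$P(H_j>r_0)\ge\max\Bigl\{(u/2)^{r_0+1},\ \tfrac12P(K/u\le\kappa\le m-r_0)\Bigr\}. \tag{10}$$
The first bound comes from $r_0+1$ specified blocks all landing in the set. The second is Chebyshev's inequality, since a hypergeometric variable has variance at most its mean.

*(b)* By (8), $\gamma(z)\le C(1+z)e^{-(d-1)z}$ for $z\le\log m$. By (2), the step from $z$ to $dz-\sqrt z$ therefore costs at most $1+C(1+z)e^{-\sqrt z}$.

For large $z\le(\log m)/(2d+2)$, take $\theta=(d-1)z+\sqrt z$. In this range, (10) at $j=j(z+1)$ is at least $cu^d$, so (9) gives $\Lambda(z+1,\theta)\ge ce^{\sqrt z}$. By (4), the step from $z$ to $dz+\sqrt z+2$ gains at least $1-Cze^{-\sqrt z}$.

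Start both recursions from a large constant. Both grow at least geometrically, so their relative corrections $O(z^{-1/2})$ are summable and their $n$-th terms are of order $d^n$. The errors in the costs and gains are also summable. Hence
$$q(z)\ge\frac{\log(1+z)}{\log d}-C$$
for every admissible policy, and the reverse inequality holds with $+C$ under $\mathcal{BS}$. The lower bound extends from $z\le(\log m)/(2d+2)$ to $z\le\log m$ by monotonicity, after enlarging $C$. Apply Lemma 2.

*(c)* Fix $\varepsilon\in(0,1/4)$. Integrating the tail gives $E[\kappa;\kappa>x]=\exp\{-(1+o(1))(\log x)^b\}$. The expectation in (8) is at most $xuE\kappa+E[\kappa;\kappa>x]$. Taking $x=e^{(1-\varepsilon/2)z}$ shows that $\gamma(z)\le e^{-(1-\varepsilon)z^b}$ for large $z\le\log m$. By (2), a step of length $(1-2\varepsilon)z^b$ costs at most $1+o(1)$.

For large $z\le(1-\varepsilon)\log m$, the probability $P(\kappa>m-r_0)=O(1/m)$ is negligible in (10). With $\theta=(1+2\varepsilon)z^b$, (9) gives $\Lambda(z+1,\theta)\ge e^{\varepsilon z^b}$. By (4), a step of length $\theta+2$ gains at least $1-o(1)$.

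A recursion with steps $(A+o(1))z^b$ needs $(1+o(1))z^{1-b}/(A(1-b))$ steps to reach $z$. Use $q(z)\ge q((1-\varepsilon)z)$ for the lower bound, apply Lemma 2, and let $\varepsilon\to0$. ∎

Part (b) shows that, for tail index $\beta$, raising $r_0$ above $\lceil\beta-1\rceil$ saves only a bounded amount of delay. Part (a) applies also to writes that must reach every block of a file, since these are requests with $R=0$. Any fixed positive write load makes the read delay grow linearly in $L$.

### B. Files spanning a fixed fraction of the cluster

We next consider the size law used in most of the experiments of [1].

**Theorem 4.** Fix $p\in(0,1)$. Let $\kappa$ be Binomial$(m,p)$ and $R=\min(r,m-\kappa)$, where $r$ may depend on $m$. Under $\mathcal{BS}$:

(a) If $p<\rho$, then $ED\sim L/\theta_p$, where $\theta_p>0$ solves $\rho\log(1-p+pe^\theta)=p\theta$.

(b) If $p=\rho$, then $ED=\Theta(\sqrt L)$.

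(c) If $p>\rho$, then $ED\le1+\rho/(2(p-\rho))$.

The lower bounds in (a) and (b) hold for every admissible policy.

*Proof.* Here $\lambda=\rho/p$. The holders can be generated by including each server independently with probability $p$, and then adding $R$ more at random. So $X_j$ is within $r/j$ of a Binomial$(j,p)$ variable divided by $j$.

For $z\le L-\sqrt L$ we have $j(z)\ge(r+1)e^{\sqrt L}$. Uniformly in this range,
$$\Lambda(z,\theta)\to\lambda\log(1-p+pe^\theta).$$
The limit divided by $\theta$ increases strictly from $\rho$ to $\lambda$. If $p<\rho$, then $\lambda>1$, and (a) follows from (6) as in Theorem 3(a).

If $p>\rho$, every workload is dominated by that of an M/D/1 queue with arrival rate $\lambda<1$. Its mean is $\lambda/(2(1-\lambda))$, which proves (c). Part (b) is proved in Appendix E. ∎

The exponent $\theta_p$ does not depend on $r$. For $p<\rho$, a fixed number of spare blocks thus has no first-order effect. The sub-logarithmic trend seen in [1] at $m=200$ does not persist for this size law. Also, $\theta_p$ is strictly larger than the positive root of $\rho(e^\theta-1)=\theta$, so the constant in the association bound of [1] is not sharp here.

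Part (b) explains the change of speed in Theorem 1. At $p=\rho$ we have $\Lambda_j(\theta)\le\theta$ for all $\theta$. Hence $N[\theta_1]=1$, although the delay is unbounded.

### C. The linear regime

We now allow $\kappa+R>m$. Put
$$\nu=\lfloor\kappa/m\rfloor,\qquad \kappa'=\kappa-m\nu,\qquad R'=\min(R,m-\kappa').$$
As defined in [1], $\mathcal{BS}$ takes $\nu$ blocks from every server and treats the remainder as a request with marks $(\kappa',R')$.

Let $\rho_1=\lambda E\nu$. The *reduced system* has marks $(\kappa',R')$ and arrival rate $\lambda/(1-\rho_1)$. It satisfies Assumption 1, and we denote its exponents by $\theta'_v$. For a tagged request with $k<m$, replace $r$ by $\min(r,m-k)$. For $k\ge m$, set $L=\log m$ and let $D$ be its actual delay.

**Theorem 5.** For any law of $(\kappa,R)$ with $\rho\le\bar\rho$, and any $k\ge1$,
$$c\Bigl(\frac km+\lambda E\nu^2+N[\theta'_{1+\delta}](L)\Bigr)\le ED^{\mathcal{BS}}\le C\Bigl(\frac km+\lambda E\nu^2+N[\theta'_{1-\delta}](L)\Bigr).$$
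The constants depend only on $\bar\rho$ and $\delta$.

*Proof.* For $k\ge m$, the delay lies between $Q_1+\lfloor k/m\rfloor$ and $Q_1+\lceil k/m\rceil$. Moreover $Q_1=Q_J$ for the tagged request $(m,0)$. In both cases it remains to bound $1+EQ_J$.

The common blocks increase the potential $\Phi$ of Appendix D at mean rate $\sigma\rho_1$, and leave the differences between workloads unchanged. So (14) holds for the remainders with $\sigma(1-\rho_1)$ on the right. After division by $1-\rho_1$, this is (14) with the functions $\Lambda_j$ of the reduced system. The lower bound in (5) follows with $\theta'$ in place of $\theta$. In addition, $Q_m$ dominates the workload of an M/GI/1 queue with jobs of size $\nu$, whose mean is $\lambda E\nu^2/(2(1-\rho_1))$. Averaging these lower bounds gives the left inequality.

For the right inequality, split the service speed. Serve the remainders by $\mathcal{BS}$ in a system of speed $w=(1-\delta/2)(1-\rho_1)$, with sorted workloads $Q'_j$. Serve the jobs $\nu$ in a single queue of speed $1-w$, with workload $V$. Couple the holders by rank. Arrivals, service and sorting all preserve the inequalities $Q_j\le Q'_j+V$.

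The Pollaczek–Khinchine formula gives $EV=\lambda E\nu^2/(\delta(1-\rho_1))$. After rescaling time, apply (5) to $Q'$, with $\bar\rho$ and $1-\delta$ both divided by $1-\delta/2$. The resulting exponent is exactly $\theta'_{1-\delta}$. ∎

## V. Random Chunk Sizes

As in [1], suppose now that each request has its own chunk size, common to all its blocks and independent of everything else. For exponential chunk sizes of mean one, the bound of [1] has leading term $\log k/(1-\rho)$. When every file is coded, the true leading term does not depend on the load.

**Theorem 6.** In the setting of Section IV-A, let $R\equiv r_0\ge1$ and let chunk sizes be exponential with mean one. Then $ED^{\mathcal{BS}}\sim L$. Every admissible policy has mean delay at least $L-\log(1+L)-C$.

The proof is in Appendix F. The sub-logarithmic laws of Theorem 3 therefore do not survive exponential variation in the chunk size.

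## VI. Conclusions

For equal chunk sizes, the growth of delay is governed by how quickly the forced fraction of a set of servers vanishes as the set shrinks. Uncoded traffic keeps it from vanishing, heavy-tailed sizes make it vanish slowly, and light-tailed coded traffic makes it vanish at a rate set by the number of spare blocks. In each regime of Theorems 2–4, batch sampling is optimal to the accuracy stated.

Three questions remain open. Our constants are not uniform as $\rho\to1$. We have not analysed water-filling when a server holds several blocks of one file. Finally, the two sides of Theorem 1 can separate when $\theta_v$ changes abruptly near $v=1$, and we have resolved this critical behaviour only for Binomial sizes.

## Appendix

We use rate conservation in the following form. If $Y_t$ is a real stationary process and $(Y_1-Y_0)^-$ is integrable, then $E[Y_1-Y_0]=0$. This follows by truncating $Y$ and passing to the limit. Since arrivals are Poisson, mean jump rates are computed against the stationary state.

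### A. Proof of Lemma 1

(i) The ratio $s(B)/|B|$ is the average of $s(B')/j$ over the $j$-element subsets $B'$ of $B$. A policy skips only $R$ holders, so each $s(B')/j$ is at least the forced fraction of $B'$, which has the law of $X_j$. The claim follows from concavity of the logarithm.

(ii) Condition on the marks and on the number $H_j$ of holders among the top $j$ servers. These holders form a uniform subset of the top $j$. Rank $l$ is used exactly when it is a holder and at least $R$ of the ranks $1,\dots,l-1$ are holders. The conditional probability of this event is nondecreasing in $l$, and its average over $l\le j$ is $X_j$. By Chebyshev's sum inequality, the conditional mean of $\sum\omega_ls_l$ is at most $X_j$. This proves the first claim, and Jensen's inequality gives the second.

(iii) Apply (i) to $\mathcal{BS}$, with $B$ the top $j+1$ servers. Then $s(B)/|B|$ has the law of $X_{j+1}$, so $\Lambda_{j+1}\ge\Lambda_j$. Differentiating at zero gives $\gamma_j\le\gamma_{j+1}$, and $\gamma_m=\rho$. The function $\theta\mapsto\log(1-X+Xe^\theta)$ is convex, nondecreasing, zero at zero, and at most $X(e^\theta-1)$. ∎

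### B. Proof of Lemma 2

Put $\Sigma=\log(m/J)$, so that $ED=1+Eq(\Sigma)$. The event $J\le j$ means that the top $j$ servers contain at least $r+1$ holders. By Markov's inequality, $P(J\le j)\le e^Lj/m$. Also
$$EJ=\frac{(r+1)(m+1)}{k+r+1}\le me^{-L}.$$
Hence $P(\Sigma\ge L+x)$ and $P(\Sigma\le L-x)$ are both at most $e^{-x}$, and $E(\Sigma-L)^\pm\le1$.

Under the first hypothesis, $q(\Sigma)\le f(L)+K(1+(\Sigma-L)^+)$. Under the second, $q(\Sigma)\ge f(\min(\Sigma,L))\ge f(L)-K(1+(\Sigma-L)^-)$. Take expectations. ∎

### C. Proof of Lemma 3

Let $v=1-\delta$ and $\eta=\min(\theta_0,\delta)$. Then $\rho e^\eta\le v$ and $ve^\eta<1$.

By Lemma 1(ii) with $j=m$, the function $M=m^{-1}\sum_le^{\eta W^l}$ has drift at most
$$\rho(e^\eta-1)M-\eta M+\eta\le-\eta\delta M+\eta.$$
From any bounded set of states, the empty state is reached in bounded time with probability bounded away from zero. The Foster–Lyapunov criterion therefore gives a unique stationary law, with $EM\le1/\delta$. Define
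$$U(z)=\eta^{-1}\log Ee^{\eta Q_{j(z)}}.$$
Then $U$ is finite and nondecreasing, $U\ge q$, and $U(0)\le C$.

Fix $i\le j$ and $\theta\ge\eta$. For a vector $w$ and a level $y$, put
$$S(w,y)=e^{\theta y}+\frac1j\sum_{l=1}^m\bigl(e^{\theta w^l}-e^{\theta y}\bigr)^+,\qquad Y=S^{\eta/\theta},\qquad Z=Y-e^{\eta y}.$$
The expression $(x+A)^{\eta/\theta}-x^{\eta/\theta}$ is nonincreasing in $x$ and nondecreasing in $A\ge0$. Hence $Z(w,y)$ is nonincreasing in $y$. We follow $Z$ along the process, with $w=W$ and $y=Q_j+1$.

*Between arrivals.* After time $t$ the level is some $y'\ge\max(y-t,0)$. Therefore
$$Z((w-t)^+,y')=Z(w-t,y')\le Z(w-t,y-t)=e^{-\eta t}Z(w,y).$$
So $Z$ decreases at rate at least $\eta Z$.

*At an arrival.* The level can only rise, so freezing it gives an upper bound on the jump of $Z$. Servers of rank greater than $j$ remain at or below the frozen level. Before the arrival,
$$S=\frac1j\sum_{l\le j}e^{\theta\max(Q_l,y)}.$$
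Thus $S$ is multiplied by at most $1+(e^\theta-1)\sum_{l\le j}\omega_ls_l$. Here the weights $\omega_l\propto e^{\theta\max(Q_l,y)}$ are nonincreasing and sum to one.

Write this factor as $e^{\theta\zeta}$, where $0\le\zeta\le1$. The jump of $Z$ is at most $Y(e^{\eta\zeta}-1)\le\eta e^\eta\zeta Y$. If $\Lambda_j(\theta)\le v\theta$, then Lemma 1(ii) gives $\lambda E[\zeta\mid W]\le v$.

Rate conservation now yields $EZ\le ve^\eta EY$. All terms are finite, because $Y\le e^{\eta(Q_1+1)}$. Since $Y\ge(i/j)^{\eta/\theta}e^{\eta Q_i}$, we obtain
$$Ee^{\eta Q_i}\le\frac{(j/i)^{\eta/\theta}}{1-ve^\eta}\,Ee^{\eta(Q_j+1)}. \tag{11}$$

Next take $\theta=\eta$. By the first inequality of Lemma 1(ii), the mean jump rate of $Z$ is at most $\gamma_j(e^\eta-1)Y$. Hence $EZ\le\gamma_je^\eta EY$. Since $\gamma_je^\eta\le1-\delta$, this gives $EZ\le\delta^{-1}\gamma_je^\eta Ee^{\eta y}$. Now $Z\ge(i/j)(e^{\eta Q_i}-e^{\eta y})$, so
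$$Ee^{\eta Q_i}\le\Bigl(1+\frac{e^\eta\gamma_j}{\delta}\cdot\frac ji\Bigr)Ee^{\eta(Q_j+1)}. \tag{12}$$

Set $j=j(z)$ and $i=j(z')$, so that $j/i\le2e^{z'-z}$. Taking logarithms in (12) gives (2). Taking logarithms in (11) with $\theta=\theta_v(z)$ gives (1); if $\theta_v(z)=\infty$, let $\theta\to\infty$. ∎

### D. Proof of Lemma 4

Fix $i\le j$ and $h>0$. Let $G=Q_i-Q_j$, and let $n(x)$ be the number of servers with workload greater than $x$. Put $\phi(n)=\log(1+\min(n,j)/h)$ and $\sigma=\phi(j)$. Consider the potential
$$\Phi=\int_0^\infty\phi(n(x))\,dx=\sum_{l\le j}\bigl(\phi(l)-\phi(l-1)\bigr)Q_l.$$
It has nonnegative jumps, and between arrivals it decreases at rate at most $\sigma$.

Let $B_x$ be the set of servers with workload in $(x-1,x]$, and let
$$\Delta(x)=\phi(n(x-1))-\phi(n(x)).$$
If an arrival uses a fraction $\chi$ of $B_x$, then $n(x)$ becomes $(1-\chi)n(x)+\chi n(x-1)$. The function $e^\phi$ is concave, so $\phi(n(x))$ increases by at least
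$$\log\bigl(1+\chi(e^{\Delta(x)}-1)\bigr). \tag{13}$$
Lemma 1(i) and rate conservation give, with $\Lambda_0=0$,
$$E\int_0^\infty\Lambda_{|B_x|}(\Delta(x))\,dx\le\sigma. \tag{14}$$
Both claims follow from this inequality.

*Proof of (3).* Take $j=j(z)$ and $i=j(z')$. We may assume that $g=1+EG$ is finite. Let $\varepsilon=\min(1,\delta\theta_0/2)$ and $h=i/\varepsilon$.

Since $\Delta(x)\le|B_x|/h$, the condition $\Delta(x)>\varepsilon$ forces $|B_x|>i$. The integrand in (14) is therefore at least $\Lambda_i((\Delta(x)-\varepsilon)^+)$, a convex nondecreasing function of $\Delta(x)$. Moreover,
$$\int_{Q_j}^{Q_i+1}\Delta(x)\,dx=\int_{Q_j-1}^{Q_j}\phi(n(x))\,dx-\int_{Q_i}^{Q_i+1}\phi(n(x))\,dx\ge\sigma-\varepsilon.$$

Apply Jensen's inequality to the measure $dP\,dx$ restricted to $Q_j\le x\le Q_i+1$, whose total mass is $g\ge1$. With $\vartheta=(\sigma/g-2\varepsilon)^+$, we get
$$\Lambda_i(\vartheta)\le\sigma/g\le\vartheta+\delta\theta_0.$$
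Either $\vartheta<\theta_0$, or $\Lambda_i(\vartheta)\le(1+\delta)\vartheta$. In both cases $\vartheta\le\theta_{1+\delta}(z')$. Hence $\sigma/g\le(1+\delta)\theta_{1+\delta}(z')$. Finally, $\sigma\ge z'-z-\log(2/\varepsilon)$, which proves (3).

*Proof of (4).* Take $h=i$ and suppose $j>2i$. For $Q_i\le x<Q_j+1$ we have $n(x)<i$ and $n(x-1)\ge j$. On this interval, whose length is $(1-G)^+$, we therefore have $|B_x|>j-i$ and $\Delta(x)\ge\sigma-\log2$.

The ratio $\Lambda_{j-i}(\theta)/(\theta+1)$ is nondecreasing in $\theta$, and $\sigma-\log2\ge\log(j/2i)$. So (14) implies
$$E(1-G)^+\,\Lambda_{j-i}(\theta)\le\theta+1\qquad\text{for }0<\theta\le\log(j/2i). \tag{15}$$
With $j=j(z)$ and $i=j(z+\theta+2)$, we have $j/2i\ge e^{\theta+2}/4\ge e^\theta$. Also $j-i\ge(1-2e^{-2})me^{-z}$, so $j-i\ge j(z+1)$. Since $EG\ge1-E(1-G)^+$, (4) follows. ∎

### E. Proof of Theorem 4(b)

Here $\lambda=1$.

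*Upper bound.* For $\theta\ge1$, let
$$\Psi=\theta^{-1}\log\Bigl(m^{-1}\sum_le^{\theta W^l}\Bigr).$$
Then $0\le\Psi\le Q_1$, and $\Psi$ decreases at rate at least $1-e^{-\theta\Psi}$. Its jumps lie in $[0,1]$. By Lemma 1(ii) and Jensen's inequality, their conditional mean rate is at most
$$v=\theta^{-1}\log(1-p+pe^\theta)\le1-\theta^{-1}\log\frac2{1+p}.$$
Rate conservation for $\Psi^2$ gives $2E[\Psi(1-e^{-\theta\Psi})]\le2vE\Psi+1$. Since $\Psi e^{-\theta\Psi}\le1$, we get $E\Psi\le C\theta$.

As $Q_j\le\Psi+\theta^{-1}\log(m/j)$, it follows that $q(z)\le C\theta+z/\theta$. Take $\theta=\sqrt L$ and apply Lemma 2.

*Lower bound.* Let $B_n$ be the set of servers used by each of the first $n$ requests after time zero, with $B_0$ the whole cluster. Put $n_0=\lfloor L/(2\log(2/p))\rfloor$ and $b_n=m(p/2)^n$. For $n\le n_0$,
$$b_n\ge me^{-L/2}\ge(r+1)e^{L/2}.$$
Under any policy, $|B_{n+1}|$ is at least a Binomial$(|B_n|,p)$ variable minus $r$. Given $|B_n|\ge b_n$, Chebyshev's inequality shows that $|B_{n+1}|<b_{n+1}$ has probability at most $C/b_n$. So with probability $1-o(1)$, we have $|B_n|\ge b_n$ for all $n\le n_0$.

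Let $T=n_0/2$. By the central limit theorem, the number of arrivals in $[0,T]$ lies in $[T+\sqrt T,n_0]$ with probability bounded away from zero. When both events occur, at least $me^{-L/2}$ servers have workload at least $\sqrt T$ at time $T$. By stationarity, $q(L/2)\ge c\sqrt L$. Appendix B gives $P(\Sigma\ge L/2)\to1$, which completes the proof. ∎

### F. Proof of Theorem 6

Let $\xi$ denote the chunk size of an arriving request. The variable $D$ is now $\xi+Q_J$. Its mean is still $1+EQ_J$, so Lemma 2 applies.

*Lower bound.* Repeat the derivation of (13)–(15) conditionally on $\xi$, with $x-\xi$ in place of $x-1$. This gives (15) with
$$E(\xi-G)^+=Ee^{-G}\ge e^{-EG}$$
in place of $E(1-G)^+$. For $3\le z\le\log m$, take $j=m$, $i=j(z)$ and $\theta=z-2$. Then $m-i\ge m/2\ge e^\theta$, so (9) and (10) give $\Lambda_{m-i}(\theta)\ge ce^z$. Therefore
$$q(z)\ge EG\ge z-\log(1+z)-C,$$
and Lemma 2 gives the claim.

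*Upper bound.* Fix $\theta\in(0,1)$ and $0<\eta<\min(\theta,1-\rho)$. The function $M$ of Appendix C now has drift at most $\eta(\rho/(1-\eta)-1)M+\eta$. Hence there is a stationary law with $EM\le C$.

By (8), there is a constant $z_0$ such that $\gamma(z_0)\le(1-\theta)/2$ for all large $m$. Put $j=j(z_0)$ and $y=Q_j$. Then $Ee^{\eta y}\le e^{z_0}EM\le C$. Let
$$S=\frac1m\sum_le^{\theta\max(W^l,y)},\qquad Y=S^{\eta/\theta},\qquad Z=Y-e^{\eta y}.$$
As in Appendix C, $Z$ decreases at rate at least $\eta Z$ between arrivals, and freezing $y$ gives an upper bound on its jumps.

Since $Ee^{\theta\xi}-1=\theta/(1-\theta)$, arrivals increase $S$ at mean rate at most
$$\frac\theta{1-\theta}\bigl(\gamma_jS+\rho e^{\theta y}\bigr).$$
The first term comes from the top $j$ servers, by Lemma 1(ii), and the second from the others. By concavity and $S\ge e^{\theta y}$, arrivals increase $Y$ at mean rate at most $\frac\eta{1-\theta}(\gamma_jY+\rho e^{\eta y})$. Rate conservation gives
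$$EY-Ee^{\eta y}\le\tfrac12EY+\frac\rho{1-\theta}Ee^{\eta y},$$
so $EY\le C$.

Finally, $Y\ge(i/m)^{\eta/\theta}e^{\eta Q_i}$ for every $i$, so $q(z)\le z/\theta+C$. Apply Lemma 2 and let $\theta\uparrow1$. ∎
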